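# Beyond the Step Size: An Error Floor for Noise-Whitened Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) propose SAMGCM, a variant of sharpness-aware minimization (SAM) whose perturbation is whitened by the inverse gradient covariance matrix (GCM), and ask how to approximate this inverse efficiently. We show that the exact inverse has a cost of its own. We study the full-batch, undamped method on least squares with linearly independent inputs. The GCM is either uncentered, or centered with each example repeated at several scales. For every non-summable learning-rate schedule bounded by $1/(2\beta)$ and almost every initialization, the training loss is $\Omega(\bar\rho/\kappa^3)$ infinitely often. Here $\beta$ is the smoothness, $\kappa$ is the condition number, and $\bar\rho$ is proportional to the perturbation radius. The constant is independent of the learning rates, the dimension and the sample size, whereas SAM interpolates on the same problems if the learning rate tends to zero. For small learning rates, we bound the fraction of time spent far below this floor, with an optimal exponent. For orthogonal inputs, the residuals converge to an explicit Cauchy law. A local floor also holds for smooth overparameterized networks with clipped perturbations and sufficiently small radius.

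## 1 Introduction

SAM (Foret et al. 2021) evaluates the gradient at a perturbed point. On a convex quadratic, the resulting error is controlled by the learning rate $\eta$: the iterates typically approach a two-cycle of amplitude proportional to $\eta$ (Bartlett, Long, and Bousquet 2023). Error floors are known for nonconvex and stochastic problems (Si and Yun 2023) and for fixed learning rates (Adly and Le 2026). For preconditioned variants such as Fisher SAM (Kim et al. 2022), Zhang, Li, and Giannakis (2025) prove convergence when the inverse preconditioner is bounded, and point out that this assumption may fail.

Zhou et al. (2026) argue that both the magnitude and the structure of the gradient noise should guide optimization. Their algorithm SAMGCM replaces the ball in SAM by the ellipsoid of the GCM. Their Theorem 2 describes its implicit bias in diagonal networks, provided that it reaches an interpolating solution. Their convergence guarantee, Theorem 4, concerns a different algorithm that uses only the magnitude. They identify the cost of inverting the GCM as the obstacle to using the structure.

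We ask what an exact inverse would achieve. The inverse empirical Fisher matrix is known to produce large updates when a residual is small (Kunstner, Balles, and Hennig 2019; Wu et al. 2024). This observation gives only an error of order $\eta\bar\rho$, which some orbits attain. It leaves open whether a smaller learning rate repairs the method. Our contributions are the following.

- For least squares, under either convention for the GCM in Assumption 1, we prove a floor that is **independent of the learning rate** and holds for almost every initialization (Theorem 1 and Corollary 1). It applies to every design with independent rows.
- For orthogonal rows, we determine the limiting law of the residuals (Theorem 2). It shows that the scale and the exponent in Theorem 1 are optimal.
- We prove a local version for smooth networks with clipping and small radius (Theorem 3). For sufficiently wide diagonal networks with data in general position, we show that constant-step SAMGCM never converges to the interpolators described by the implicit-bias theory (Proposition 4).

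The analysis identifies SAMGCM with a multidimensional Boole transformation followed by a linear contraction. Aomoto and Forrester (2000) proved, by residues, that the inverse Jacobians of such a transformation sum to one. We extend their identity to mixed moments and use it to control the algorithm backwards in time. The connection between one-dimensional Boole maps and Cauchy laws is classical (Letac 1977; Umeno and Okubo 2016). Sums over inverse branches have also been used to analyze cyclic steepest descent (Gu 2026).

## 2 Preliminaries

### 2.1 Notations

Let $r(\theta)\in\mathbb R^n$ be the residual vector, $J$ its Jacobian, $L=\|r\|^2/(2n)$ the loss, and $g=\nabla L$. Reciprocals, powers and products of vectors are entrywise. For a matrix $M$, we write $M^+$ for its pseudoinverse and $M_S$ for a principal submatrix, with $\det M_\emptyset=1$.

We assume that the spectrum of $K=JJ^\top/n$ lies in $[\mu,\beta]$ with $\mu>0$, and set $\kappa=\beta/\mu$. For least squares, $r=X\theta-y$ and $J=X$. The distance to the set of interpolators then satisfies

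$$\operatorname{dist}(\theta)^2=\frac{r^\top K^{-1}r}{n},\qquad L(\theta)\ge\frac\mu2\operatorname{dist}(\theta)^2. \tag{1}$$

Learning rates are positive and deterministic throughout.

### 2.2 SAM with the Gradient Covariance Matrix

Given the GCM $C(\theta)$ and a radius $\rho>0$, SAMGCM is

$$\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t+\epsilon(\theta_t)),\qquad \epsilon=\rho\frac{C^+g}{\sqrt{g^\top C^+g}}. \tag{2}$$

For invertible $C$, this is (10)–(11) of Zhou et al. (2026). The perturbation is meant to maximize $g^\top\epsilon$ subject to $\epsilon^\top C\epsilon\le\rho^2$.

Put $F=\frac1n\sum_i r_i^2\nabla r_i\nabla r_i^\top$, and let $\hat\alpha>0$ be the fixed mini-batch factor in the GCM. For $C=\hat\alpha(F-gg^\top)$ and independent gradients, the maximization is unbounded (Appendix A.1). We therefore treat two conventions under which it is well posed.

**Assumption 1.** *One of the following holds.*

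*(i) The GCM is uncentered, so $C=\hat\alpha F$. Set $\bar\rho=\rho/\sqrt{\hat\alpha}$.*

*(ii) The GCM is centered, and each example occurs $k$ times, with its loss multiplied by positive numbers $m_1,\dots,m_k$ of mean $1$ and variance $\nu>0$. Thus $C=\hat\alpha((1+\nu)F-gg^\top)$. Set $\bar\rho=\rho/\sqrt{\hat\alpha\nu}$.*

For least squares and diagonal networks, case (ii) is the training set $(\sqrt{m_j}\,x_i,\sqrt{m_j}\,y_i)$, whose loss is still $L$.

**Lemma 1.** *Under Assumption 1, if every residual is nonzero, then $\epsilon=\bar\rho J^+(1/r)$ and $g^\top\epsilon=\bar\rho$.*

Case (i) is the equal-loss-change calculation of Wu et al. (2024). Both cases are proved in Appendix A.1. Assumption 1 is in force from now on.

### 2.3 The Euler–Jacobi Formula

We use the following classical result (Griffiths and Harris 1978, Chapter 5).

**Proposition 1.** *Let $f_1,\dots,f_n$ be quadratic polynomials on $\mathbb C^n$ whose leading forms have no common nonzero root. Suppose they have $2^n$ distinct simple common zeros, and let $\mathcal J$ be their Jacobian determinant. Then these are all their common zeros, and for every polynomial $P$ of degree less than $n$,*

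$$\sum_{f(u)=0}\frac{P(u)}{\mathcal J(u)}=0.$$

## 3 Noise Structure and Training Error

This section concerns least squares. By Lemma 1, the update is

$$r_{t+1}=r_t-\eta_tK\left(r_t+\frac{\bar\rho}{r_t}\right). \tag{3}$$

It is defined for all $t$ outside a null set of initializations (Appendix A.4).

### 3.1 Bounded Perturbations

We first record the baseline, which includes SAM.

**Proposition 2.** *Replace the perturbation in (2) by any $\epsilon_t$ with $\nabla L(\theta_t)^\top\epsilon_t\ge0$ and $\|\epsilon_t\|\le\Gamma$. If $\eta_t\beta\le1/2$, then*

$$\operatorname{dist}(\theta_{t+1})^2\le(1-\eta_t\mu)\operatorname{dist}(\theta_t)^2+2\eta_t^2\beta^2\Gamma^2.$$

*In particular, $L(\theta_t)\to0$ if $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

The proof is in Appendix A.2. In continuous time, SAMGCM appears to do even better. As long as its flow is defined, it satisfies $\frac{d}{dt}\operatorname{dist}^2=-4L-2\bar\rho$. The discrete algorithm behaves differently, however small its steps are.

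### 3.2 The Error Floor

Define the elapsed time and the time spent near the interpolators by

$$\tau_T=\beta\sum_{t<T}\eta_t,\qquad O_T=\beta\sum_{t<T}\eta_t\,\mathbf 1\left\{\operatorname{dist}(\theta_{t+1})^2\le\frac{\delta\bar\rho}{\beta}\right\}.$$

**Theorem 1.** *Let $0<\delta\le1/16$. Suppose that $\eta_t\beta\le\delta$ for all $t$ and $\sum_t\eta_t=\infty$.*

*(a) Let $\theta_0$ be Gaussian with any mean and covariance $\sigma^2I$, where $\sigma^2\ge11\bar\rho/(n\mu)$. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$O_T\le\frac12+2^{13}\kappa\sqrt\delta\left(\tau_T+\frac\lambda n\right)\qquad\text{for all }T.$$

*(b) For Lebesgue-almost every $\theta_0$,*

$$\limsup_{T\to\infty}\frac{O_T}{\tau_T}\le2^{13}\kappa\sqrt\delta.$$

**Corollary 1.** *Suppose that $\eta_t\beta\le1/2$ and $\sum_t\eta_t=\infty$. For almost every $\theta_0$,*

$$L(\theta_t)\ge 2^{-30}\frac{\bar\rho}{\kappa^3}$$

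*for infinitely many $t$. If the learning rate is constant, these iterations have lower density at least $1/2$.*

The proofs are in Appendices A.4 and A.5. We have not optimized the constants.

**Remark 1.** The exceptional null set is necessary. For $n=1$ and $h=\eta K$, the points $r=\pm\sqrt{\bar\rho h/(2-h)}$ form a two-cycle whose loss vanishes with $\eta$. Hence no inequality valid along every orbit can give the floor.

The proof instead measures the set of initializations whose orbits spend too long near the solutions. Its main ingredient is an exact identity.

**Lemma 2.** *Let $M$ be symmetric positive definite. The map $z\mapsto z-M(1/z)$ is a diffeomorphism from each open orthant onto $\mathbb R^n$. Give each of the $2^n$ preimages of a fixed point the weight*

$$p(z)=\det\left(I+M\operatorname{diag}(z^{-2})\right)^{-1}.$$

*Then, for all real $a_i,b_i,c_i$,*

$$\sum_zp(z)\prod_{i=1}^n\left(a_i+\frac{b_i}{z_i}+\frac{c_i}{z_i^2}\right)=\sum_{S\subseteq[n]}\frac{\prod_{i\notin S}a_i\prod_{i\in S}c_i}{\det M_S}. \tag{4}$$

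The proof is in Appendix A.3. The special case $\sum_zp(z)=1$ is the Aomoto–Forrester identity for these hyperplanes. The coefficients $b_i$ do not appear on the right of (4). This lets us treat all coordinates at once without a loss depending on $n$.

### 3.3 The Limiting Law

**Theorem 2.** *Suppose that the rows of $X$ are orthogonal, $\eta_t\beta\le1/2$, and $\sum_t\eta_t=\infty$. If $\theta_0$ has a density, then $r_t/\sqrt{\bar\rho}$ converges in total variation to a vector of independent standard Cauchy variables.*

**Remark 2.** For $n=1$ and $K=\mu=\beta$, Theorem 2 gives $\mathbb E\,O_T/\tau_T\to\frac2\pi\arctan\sqrt\delta$. Thus the scale $\bar\rho/\beta$ and the exponent of $\delta$ in Theorem 1 are optimal.

**Example 1.** Take one parameter and one input in Assumption 1(ii), with interpolator $\theta^*$. The Hessian-based nonuniformity of Wu, Ma, and E (2018) is $s=K\sqrt\nu$. The error $\theta_t-\theta^*$ converges in law to a Cauchy variable of scale

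$$\hat\alpha^{-1/4}\sqrt{\rho/s}.$$

At fixed sharpness and radius, lower nonuniformity therefore makes SAMGCM less accurate.

Heavy tails also occur for nonorthogonal designs.

**Proposition 3.** *If $\theta_0$ is a nondegenerate Gaussian and $\eta_t\beta\le1/2$, then $\mathbb E\|\nabla L(\theta_t)\|=\infty$ for every $t\ge1$ and every $\rho>0$.*

Theorem 2 and Proposition 3 are proved in Appendix A.6. In particular, choosing $\eta$ and $\rho$ of order $T^{-1/2}$ gives no finite bound on the expected squared gradient norm. The bounded-inverse assumption of Zhang, Li, and Giannakis (2025) cannot simply be removed.

## 4 Extension to Neural Networks

In a nonlinear model, a large perturbation may reach an unrelated part of the loss surface. We first prevent this by clipping, that is, by replacing $\epsilon$ with $\min(1,\Gamma/\|\epsilon\|)\epsilon$.

**Theorem 3.** *Let $r$ be $C^2$, and let $\Omega$ be a compact set on which the spectrum of $K$ lies in $[\mu,\beta]$. There is $\Gamma_0>0$ with the following property. Fix $\Gamma\in(0,\Gamma_0]$ and a constant learning rate with $\eta\beta\le2^{-28}\kappa^{-2}$. For all sufficiently small $\bar\rho$, the volume of the initializations whose clipped iterates $\theta_0,\dots,\theta_t$ all lie in*

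$$E=\{\theta\in\Omega:L(\theta)\le2^{-30}\bar\rho/\kappa^3\}$$

*decays exponentially in $t$. In particular, almost no orbit stays in $E$.*

The proof is in Appendix A.7. The admissible range of $\bar\rho$ depends on the model, $\Omega$, $\Gamma$ and $\eta$. The constant in the floor does not.

We next return to the unclipped method and the diagonal network

$$r=X(\theta_+^2-\theta_-^2)-y,\qquad X\in\mathbb R^{n\times d}.$$

The interpolating minimizers of the regularizers $\phi_\alpha$ of Woodworth et al. (2020) are realized by weights

$$\theta_\pm=\alpha\exp(\pm X^\top\xi),\qquad\alpha\in\mathbb R_{>0}^d,\quad\xi\in\mathbb R^n. \tag{5}$$

**Proposition 4.** *Suppose that $y\ne0$, $d\ge2n-1$, and every $n$ columns of $X$ are linearly independent. With a constant learning rate, no orbit of (2) with nonzero residual coordinates converges to an interpolator of the form (5).*

The proof is in Appendix A.8. Theorem 2 of Zhou et al. (2026) is conditional on interpolation, and uses continuous time and a diagonal GCM. Proposition 4 shows that its description of the limit does not transfer to the discrete algorithm with the full GCM.

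## 5 Discussion and Conclusion

On least squares, exact whitening creates a training error that learning-rate decay does not remove.

**The inverse of the GCM.** An approximation that bounds the perturbation, such as $(C+\varepsilon I)^{-1}$ with fixed $\varepsilon>0$, falls under Proposition 2 and interpolates with decaying steps. Regularizing the inverse thus affects convergence as well as cost. Our lower bounds do not cover ridge damping, diagonal approximations, mini-batch updates, or a radius that decays during the run.

**The condition number.** We do not know whether the factor $\kappa$ in Theorem 1 is necessary, or whether a limiting law exists for every nonorthogonal design.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $\psi_i=r_i(J\epsilon)_i$. As $\epsilon$ varies, $\psi$ ranges over $\mathbb R^n$. Its mean is $\bar\psi=g^\top\epsilon$, and $\epsilon^\top F\epsilon=\bar\psi^2+\operatorname{Var}\psi$. In the two cases, $\epsilon^\top C\epsilon$ therefore equals

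$$\hat\alpha(\bar\psi^2+\operatorname{Var}\psi)\qquad\text{or}\qquad\hat\alpha\left(\nu\bar\psi^2+(1+\nu)\operatorname{Var}\psi\right).$$

Under the constraint, $\bar\psi$ is maximized exactly when every $\psi_i$ equals $\bar\rho$. Also $\ker C=\ker J$, so $g$ lies in the range of $C$ and (2) is the maximizer of least norm. This maximizer is $\bar\rho J^+(1/r)$. If $\nu=0$, the second expression leaves $\bar\psi$ unconstrained. ∎

### A.2 Proof of Proposition 2

Let $e$ be $\theta$ minus its projection onto the interpolators, and let $H=X^\top X/n$. Then $g=He$ and $e'=e-\eta H(e+\epsilon)$, so

$$\|e'\|^2\le\|e\|^2-2\eta(1-\eta\beta)e^\top He-2\eta g^\top\epsilon+2\eta^2\beta^2\Gamma^2.$$

The recursion follows from $e^\top He\ge\mu\|e\|^2$. If $\eta_t\to0$, then for each $a>0$ we eventually have $\|e_{t+1}\|^2-a\le(1-\eta_t\mu)(\|e_t\|^2-a)$. Non-summability gives $\limsup\|e_t\|^2\le a$. ∎

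### A.3 Proof of Lemma 2

Fix a target $\zeta$. On each open orthant, the function

$$\tfrac12(z-\zeta)^\top M^{-1}(z-\zeta)-\sum_i\log|z_i|$$

is strictly convex and tends to infinity at the boundary and at infinity. Its unique critical point is the unique solution of $z-M(1/z)=\zeta$ in that orthant. The Jacobian determinant of the map is $1/p(z)>0$. This proves the first assertion.

Now regard $z=\zeta+Mu$ as an affine function of $u$, and put $f_i(u)=u_iz_i-1$. The preimages give $2^n$ common zeros, namely $u=1/z$. The Jacobian determinant of $f$ is

$$\mathcal J=\det(\operatorname{diag}z+\operatorname{diag}(u)M)=\sum_S(\det M_S)P_S,\qquad P_S=\prod_{i\in S}u_i\prod_{i\notin S}z_i.$$

At each of these zeros, $\mathcal J=\prod_iz_i/p(z)\ne0$. A common root of the leading forms $u_i(Mu)_i$ with nonempty support $S$ would satisfy $M_Su_S=0$, which is impossible. Thus Proposition 1 applies: the functional $\mathcal R(P)=\sum_{f=0}P/\mathcal J$ vanishes in degrees below $n$.

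Since $u_iz_i=1$ at the zeros, the left side of (4) is

$$\mathcal R\Big(\prod_i(a_iz_i+b_i+c_iu_i)\Big)=\sum_S\mathcal R(P_S)\prod_{i\notin S}a_i\prod_{i\in S}c_i.$$

It remains to show that $(\det M_S)\mathcal R(P_S)=1$.

Fix $j\notin S$ and let $S'=[n]\setminus(S\cup\{j\})$. Eliminating $u_S$ by a Schur complement gives

$$z_j=\frac{\det M_{S\cup\{j\}}}{\det M_S}\,u_j+\ell(z_S,u_{S'}),$$

where $\ell$ is affine. Multiply by $\prod_{i\in S}u_i\prod_{i\in S'}z_i$. On the zeros of $f$, each term coming from $\ell$ agrees with a polynomial of degree below $n$. Hence

$$(\det M_S)\mathcal R(P_S)=(\det M_{S\cup\{j\}})\mathcal R(P_{S\cup\{j\}}).$$

All $2^n$ numbers $(\det M_S)\mathcal R(P_S)$ are therefore equal. Their sum is $\mathcal R(\mathcal J)=2^n$, so each equals $1$. ∎

### A.4 Proof of Theorem 1

Set $z=r/\sqrt{\bar\rho}$, $A=K/\beta$ and $h=\eta\beta$. Then $\kappa^{-1}I\preceq A\preceq I$, and (3) becomes

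$$z'=z-hA(z+1/z).$$

Let $N(z)=z^\top A^{-1}z\ge\|z\|^2$ and $B=\{N\le n\delta\}$. By (1), $O_T=\sum_{t<T}h_t\mathbf 1_B(z_{t+1})$.

**The backward chain.** For $h\le1/2$, write

$$z'=D(z-M(1/z)),\qquad D=I-hA,\qquad M=hD^{-1}A\succeq(h/\kappa)I.$$

By Lemma 2, preimages of null sets are null. In particular, almost every orbit avoids the coordinate hyperplanes.

Given $z'$, choose a preimage $z$ with probability $p(z)$. This defines a Markov chain running backwards in time, with expectation $\mathbb E_Q$. Changing variables on each orthant gives, for nonnegative $f$,

$$\int f(z)\,dz=\frac1{\det D}\int\mathbb E_Q[f(z)\mid z']\,dz',\qquad\frac1{\det D}\le e^{2hn}. \tag{6}$$

**An energy inequality.** For the rest of this proof, $h\le\delta\le1/16$. With $\Delta=z-z'$, expansion gives

$$N(z')=N(z)-2h(\|z\|^2+n)+\Delta^\top A^{-1}\Delta.$$

Consequently,

$$N(z')+n\ge(1-2h)(N(z)+n)+\|\Delta\|^2. \tag{7}$$

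Put $\Phi=\min(N,n\delta)$. If $z'\in B$, then (7) gives $N(z)+n\le3n/2$, and hence $\|\Delta\|^2\le\Phi(z')-\Phi(z)+3hn$. If $z'\notin B$, then $\Phi(z')\ge\Phi(z)$. In both cases,

$$\mathbf 1_B(z')\|\Delta\|^2\le\Phi(z')-\Phi(z)+3hn\mathbf 1_B(z'). \tag{8}$$

**A drift inequality.** As in Tanaka's formula for local time, we detect visits to $B$ with a function that is strongly concave near zero.

**Lemma 3.** *Let $\Lambda=1/(768\kappa\sqrt\delta)$. There is a function $U:\mathbb R^n\to[0,n/2]$ such that, for every $h\in(0,\delta]$ and every $z'$,*

$$\mathbb E_Q\left[e^{U(z)-h\sqrt n\|z\|}\,\middle|\,z'\right]\le\exp\left(U(z')+\frac{hn}2-\Lambda hn\mathbf 1_B(z')\right).$$

*Proof.* Put $R=2\sqrt\delta\le1/2$ and $\gamma=1/(48R\sqrt\kappa)$. Let $H_a(s)$ equal $s^2/(2a)$ for $|s|\le a$ and $|s|-a/2$ otherwise. Define

$$w=\tfrac32-R+H_1-H_{2R}.$$

Then $1\le w\le3/2$ and $|w'|\le1$. Almost everywhere, $w''\le1-\frac1{2R}\mathbf 1_{[-2R,2R]}$. Integrating twice gives

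$$w(s+v)\le w(s)+w'(s)v+\tfrac12v^2-\tfrac12H_R(v)\mathbf 1\{|s|\le R\}. \tag{9}$$

Set

$$V(z)=\sum_i\log w\left((A^{-1}z)_i/\sqrt\kappa\right),\qquad U=V+2\gamma^2R\,\Phi.$$

Then $0\le U\le n\log(3/2)+n\sqrt\delta/48^2\le n/2$.

Fix $z'$ and put $s=A^{-1}z'/\sqrt\kappa$. Let $G=\{i:|s_i|\le R,\ |z_i'|\le R\}$ if $z'\in B$, and $G=\emptyset$ otherwise. Both $\|s\|^2$ and $\|z'\|^2$ are at most $N(z')$. Hence $|G|\ge n/2$ whenever $z'\in B$.

For a preimage $z$, put $v_i=h/(\sqrt\kappa z_i)$ and

$$q_i=w(s_i)+\big(w'(s_i)+\gamma z_i'\mathbf 1\{i\in G\}\big)v_i+\tfrac12v_i^2.$$

This is a quadratic in $1/z_i$ whose coefficients are the same for all preimages. Lemma 2 and $\det M_S\ge(h/\kappa)^{|S|}$ give

$$\mathbb E_Q\Big[\prod_iq_i\,\Big|\,z'\Big]\le\prod_i\big(w(s_i)+h/2\big)\le e^{V(z')+hn/2}. \tag{10}$$

We now bound each $q_i$ from below. For $i\notin G$, (9) gives $q_i\ge w(s_i+v_i)$. For $i\in G$, it gives

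$$q_i\ge w(s_i+v_i)+Y_i,\qquad Y_i=\gamma z_i'v_i+\tfrac12H_R(v_i).$$

Put $a=\gamma h/\sqrt\kappa$ and $b_i=\gamma^2R\Delta_i^2$. Since $h\le R^2/4$, we have $a\le R/192$. There are two cases.

- If $|v_i|\le R$, use $z_i'v_i=h/\sqrt\kappa-\Delta_iv_i$ to obtain $Y_i=a-\gamma\Delta_iv_i+v_i^2/(4R)\ge a-b_i$. Also $Y_i\ge-\gamma R^2\ge-1/8$.
- If $|v_i|>R$, then $Y_i\ge|v_i|/4-|v_i|/48\ge a$.

Thus $Y_i\ge\max(-1/8,a-b_i)$, and this maximum lies in $[-1/8,1/8]$. The slope of the logarithm on $[1/2,2]$ lies in $[1/2,2]$. Therefore, for $i\in G$, we have $q_i>0$ and

$$\log q_i\ge\log w(s_i+v_i)+a/2-2b_i.$$

Moreover, $A^{-1}z/\sqrt\kappa=s+v+hz/\sqrt\kappa$, and $\log w$ is $1$-Lipschitz. Summing over $i$ and then using (8),

$$\begin{aligned}\sum_i\log q_i&\ge V(z)-h\sqrt n\|z\|+\mathbf 1_B(z')\left(\frac{\gamma hn}{4\sqrt\kappa}-2\gamma^2R\|\Delta\|^2\right)\\&\ge U(z)-2\gamma^2R\,\Phi(z')-h\sqrt n\|z\|+\Lambda hn\mathbf 1_B(z').\end{aligned}$$

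The last line uses $\gamma/(4\sqrt\kappa)-6\gamma^2R=\gamma/(8\sqrt\kappa)=\Lambda$. Exponentiate and apply (10). ∎

**Time blocks.** Let $T_0=0$, and let $T_{k+1}$ be the largest integer with $\tau_{T_{k+1}}-\tau_{T_k}\le1/2$. Each block has length at least $3/8$.

Suppose $z_m\in B$ for some $T_k<m\le T_{k+1}$. By (7) and $(1-2h)^{-1}\le e^{16h/7}$, every backward path from $z_m$ satisfies $N(z_t)+n\le\frac{17}{16}e^{8/7}n$ within the block. In particular,

$$\|z_t\|\le2\sqrt n\qquad(T_k\le t\le m). \tag{11}$$

Run the backward chain from any $z_{T_{k+1}}$. If it does not meet $B$ at a time in $(T_k,T_{k+1}]$, the block contributes nothing to $O$. Otherwise, condition on the path up to the first such time $m$ that the chain encounters. For $T_k\le t<m$, Lemma 3 and (11) give

$$\mathbb E_Q\left[e^{U(z_t)+\Lambda h_tn\mathbf 1_B(z_{t+1})}\,\middle|\,z_{t+1}\right]\le e^{U(z_{t+1})+5h_tn/2}.$$

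Iterating and using $0\le U\le n/2$, we obtain

$$\mathbb E_Q\left[e^{\Lambda n(O_{T_{k+1}}-O_{T_k})}\,\middle|\,z_{T_{k+1}}\right]\le e^{n/2+5n/4}\le e^{2n}. \tag{12}$$

**Conclusion.** The ball of radius $2\sqrt n$ has volume at most $(8\pi e)^{n/2}$. Applying (6) and (12) over $k$ blocks gives

$$\int e^{\Lambda nO_{T_k}}\mathbf 1\{\|z_{T_k}\|\le2\sqrt n\}\,dz_0\le e^{3nk}(8\pi e)^{n/2}.$$

In part (a), the covariance of $z_0$ is at least $11I$. Since $11>4e$, its density is at most $(8\pi e)^{-n/2}$. By Markov's inequality,

$$\Pr\left(\|z_{T_k}\|\le2\sqrt n,\ \ \Lambda nO_{T_k}\ge4nk+\lambda\right)\le e^{-nk-\lambda}.$$

With probability at least $1-e^{-\lambda}$, none of these events occurs for $k\ge1$.

Assume this, and fix $T$ with $O_T>0$. Let $m\le T$ be the last visit to $B$, with $T_k<m\le T_{k+1}$. By (11),

$$O_T\le\tfrac12+O_{T_k}\le\tfrac12+(4k+\lambda/n)/\Lambda.$$

Since $k\le8\tau_T/3$, part (a) follows. For part (b), note that $\lambda$ is arbitrary and the Gaussian law has the same null sets as Lebesgue measure. ∎

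### A.5 Proof of Corollary 1

Take $\delta=2^{-28}\kappa^{-2}$, so that $2^{13}\kappa\sqrt\delta=1/2$. By (1), the claimed loss bound holds whenever $N(z_t)\ge n\delta/2$.

If $h_t\le\delta$ from some time on, apply Theorem 1(b) from that time. This is allowed because preimages of null sets are null.

Otherwise, $h_t>\delta$ infinitely often. At each such step, Cauchy–Schwarz gives

$$2\max\{N(z),N(z')\}\ge z^\top A^{-1}(z-z')=h(\|z\|^2+n)\ge n\delta.$$

So one of the two consecutive iterates satisfies the bound. For a constant learning rate, either case gives lower density at least $1/2$. ∎

### A.6 Proofs of Theorem 2 and Proposition 3

*Theorem 2.* When $K$ is diagonal, coordinate $j$ evolves by

$$\varphi_t(z)=(1-a_t)z-a_t/z,\qquad a_t=\eta_tK_{jj}\in(0,1/2].$$

Index Cauchy laws by points $\omega$ of the upper half-plane, with location $\operatorname{Re}\omega$ and scale $\operatorname{Im}\omega$. The map $\varphi_t$ preserves this half-plane. Apply the Poisson formula to the bounded holomorphic functions $e^{is\varphi_t}$, $s\ge0$. It shows that $\varphi_t$ sends the law indexed by $\omega$ to the law indexed by $\varphi_t(\omega)$.

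For $\omega_{t+1}=\varphi_t(\omega_t)$ and $\chi_t=(\omega_t-i)/(\omega_t+i)$, factoring $\varphi_t\pm i$ gives

$$|\chi_{t+1}|^2=|\chi_t|^2\left(1-\frac{4a_t(1-a_t)\operatorname{Im}\omega_t}{|(1-a_t)\omega_t+ia_t|^2}\right).$$

Thus $|\chi_t|$ is nonincreasing, so $\omega_t$ stays in a compact subset of the half-plane. The factor in parentheses is then at most $1-ca_t$ for some $c>0$. Non-summability gives $\omega_t\to i$.

Scheffé's lemma proves the theorem when $z_0$ has a product Cauchy law, and hence for finite mixtures of such laws. These mixtures are dense in $L^1$ among probability densities, because product Cauchy kernels form an approximate identity. Pushforward does not increase total variation distance, so the general case follows. ∎

*Proposition 3.* By (6) and the smoothness of the inverse branches, every $z_t$ has a positive continuous density. This density is bounded below on the unit ball. On that ball,

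$$\|z_{t+1}\|\ge\frac{h_t}{\kappa|(z_t)_1|}-1,$$

and the right side has infinite integral. Finally, $\|\nabla L\|^2\ge\mu\bar\rho\|z\|^2/n$. ∎

### A.7 Proof of Theorem 3

Let $\Psi$ be the clipped update and $\hat\epsilon$ the clipped perturbation.

**Steps within $E$ are small.** For $\theta\in E$ and $\Gamma,\bar\rho\le1$, Taylor expansion gives

$$r(\Psi\theta)=r-\eta K(r+J\hat\epsilon)+O\big(\eta(\|r\|+\|\hat\epsilon\|)^2\big),$$

with a constant independent of $\eta,\Gamma,\bar\rho$. Since $\hat\epsilon$ lies in the row space of $J$, we have $\|KJ\hat\epsilon\|\ge\mu\sqrt{n\mu}\|\hat\epsilon\|$. For small enough $\Gamma_0$, it follows that

$$\|r(\Psi\theta)\|\ge\tfrac12\eta\mu\sqrt{n\mu}\,\|\hat\epsilon\|-O(\|r\|).$$

Now fix $\eta$ and $\Gamma$. If $\theta$ and $\Psi\theta$ both lie in $E$, then $\|\hat\epsilon\|=O(\sqrt{\bar\rho})$. For small $\bar\rho$, the step is therefore unclipped. Lemma 1 then gives, for some $c>0$ independent of $\bar\rho$,

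$$\min_i|r_i(\theta)|\ge c\sqrt{\bar\rho},\qquad\|\Psi\theta-\theta\|=O(\sqrt{\bar\rho}). \tag{13}$$

**The linear estimate.** Take $\delta=2^{-28}\kappa^{-2}$, so that $\Lambda=64/3$, and let $T=T_1$. For least squares, sum the inverse Jacobian determinants of the $T$-step map over all paths in $B$ with a given endpoint. Each such path has $O_T\ge3/8$. By (6) and (12), the sum is at most

$$e^{n}\,e^{2n-3\Lambda n/8}=e^{-5n}. \tag{14}$$

The same bound holds in parameter space, because the update is the identity on $\ker X$.

**Passing to the nonlinear model.** For $\theta\in E$, let $W(\theta)$ be the sum of $|\det D\Psi^T(\theta_0)|^{-1}$ over all $T$-step paths in $E$ ending at $\theta$. A zero determinant counts as $+\infty$. We claim that $W\le1/2$ on $E$ for all small $\bar\rho$.

Otherwise, choose counterexamples $\theta^{(m)}$ with $\bar\rho_m\to0$. Along a subsequence, the functions

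$$\hat r_m(v)=r\big(\theta^{(m)}+\sqrt{\bar\rho_m}\,v\big)/\sqrt{\bar\rho_m}$$

converge in $C^2$ on compact sets to an affine map. Its matrix $K$ has spectrum in $[\mu,\beta]$. In the coordinate $v$, the unclipped update is SAMGCM for $\hat r_m$ with effective radius $1$. It converges to the least-squares update in $C^1$ on compact sets where no limiting residual vanishes.

By (13), the starting points of all steps on the counted paths lie, for large $m$, in one such compact set. The counted paths can therefore accumulate only at least-squares paths ending at $v=0$. The definition of $E$ places these limit paths in $B$.

There are finitely many limit paths, and each has an invertible $T$-step derivative. By $C^1$ convergence, for large $m$ the $T$-step map is injective on a fixed neighborhood of each limiting starting point, and the determinants converge. Hence (14) gives $\limsup_mW(\theta^{(m)})\le e^{-5n}$, a contradiction.

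Finally, let $E_j$ be the set of initializations whose iterates through time $jT$ lie in $E$. The area formula gives

$$\operatorname{vol}(E_{j+1})=\int_{E_j}W\le\tfrac12\operatorname{vol}(E_j).\qquad∎$$

### A.8 Proof of Proposition 4

Suppose that such an orbit converges. Near its limit, $J$ has full row rank. By Lemma 1, the perturbation lies in the row space of $J$, so $\epsilon_\pm=\pm\theta_\pm v$ for some $v$ in the row space of $X$. Since

$$2X\big((\theta_+^2+\theta_-^2)v\big)=\bar\rho/r$$

and $r\to0$, we have $\|v\|\to\infty$. With $b=\theta_+^2-\theta_-^2$, the residual at the perturbed point is

$$\tilde r=r+2X\big((\theta_+^2+\theta_-^2)v\big)+X(bv^2). \tag{15}$$

The steps tend to zero, so $\theta_\pm(1\pm v)X^\top\tilde r\to0$. The limiting weights are positive. Dividing by $\theta_\pm$ and adding the two relations gives $X^\top\tilde r\to0$, and hence $\tilde r\to0$.

Divide (15) by $\|v\|^2$ and pass to a subsequence along which $v/\|v\|\to\hat v$. We obtain $X(b_\infty\hat v^2)=0$, where $b_\infty=2\alpha^2\sinh(2X^\top\xi)$. Taking the inner product with $\xi$ gives

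$$\sum_j\alpha_j^2\,(X^\top\xi)_j\sinh\big(2(X^\top\xi)_j\big)\,\hat v_j^2=0.$$

Every term is nonnegative, so $X^\top\xi$ and $\hat v$ have disjoint supports. Both are nonzero vectors in the row space of $X$, the first because $y\ne0$. By the assumption on the columns, each has at most $n-1$ zero coordinates. Therefore $d\le2n-2$, a contradiction. ∎
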